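# A CUBE-ROOT LAW FOR SAMPLE SHARING IN MONTE-CARLO GRAPH SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte-Carlo graph search merges paths that reach the same state. Its benefit is usually attributed to compression: the graph has fewer nodes than the tree. We show that stochastic planning has a second benefit and determine how large it can be. At a fixed horizon and up to logarithmic factors, we identify a width that gives the minimax cost of root-value estimation on every stochastic tree. The same width is optimal on every graph among planners that spread their visits in predictable proportions. Unrestricted planners can do polynomially better, by using other paths to return many times to a small random set of shared successors. We give such a planner, which needs no knowledge of the transition law. For every $\eta>0$, there are graphs of size $M$ and bounded horizon on which it reaches a small error $\varepsilon$ with $M^{1/3+\eta}/\varepsilon^2$ simulations. Tree search and spread exploration need $M/\varepsilon^2$, although merging shrinks the tree by only a constant factor. A lower bound for every graph and every planner shows that the exponent $1/3$ cannot be improved.

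## 1 INTRODUCTION

Graph-based planners store one set of statistics for all paths that reach a state (Childs et al., 2008; Leurent & Maillard, 2020). For stochastic problems, GS-Power-UCT has root error $O(n^{-1/2})$ after $n$ simulations (Tran et al., 2026). Anonymous (2027) adds an effective-resistance (ER) bonus, which makes an action less attractive once its successors have been visited through other parents, and proves the same rate. Tree search has this rate too. That paper therefore leaves open whether exploration based on shared successors has a provable planning advantage.

An advantage must appear in how the number of simulations grows with the graph. This leads to the question: *how much can a planner gain from shared successors, beyond having fewer nodes to estimate?*

An example shows where such a gain can come from. The root selects a row or a column of an $m\times m$ array. Chance picks a cell of that line, and a final binary decision is made there. Each cell has two parents, so merging only halves the number of cells.

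The value of a row is an average of maxima, and estimating it requires many visits to some of its cells. Playing the row spreads visits over all $m$ of them. Repeatedly playing one random *column*, however, gives many visits to a random cell of *every* row. We show that this lowers the cost from $m^2/\varepsilon^2$ to $m/\varepsilon^2$. The planner gains by returning to successors that are already heavily visited, which an inverse-count bonus discourages.

1. **The cost of trees and of spread exploration.** A width $\Phi_2$, defined from one-layer resistances, gives the minimax cost on every tree. On every graph, it gives the cost of the best planner that spreads its visits predictably.
2. **Exploration through coupled successors.** We give a planner whose cost is bounded by a coupled resistance $\rho^2$. It is optimal on every tree and on every two-step graph with binary final decisions. On the array it improves by a factor $m$ on any estimator that uses the trajectories of GS-Power-UCT-ER.
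3. **A cube-root law.** On a graph with $M$ state–action pairs, no planner improves on $\Phi_2$ by more than $M^{2/3}$. Our planner approaches this exponent on graphs that merging compresses by only a constant factor.

These statements hold at a fixed horizon, for small $\varepsilon$, and up to logarithmic factors. The simulation protocol and the resistance reading of inverse counts come from the two papers above. Section 7 credits the estimation and lower-bound tools.

## 2 SEARCH GRAPHS AND PLANNING COST

A *search graph* $\mathcal G$ has finitely many state–depth nodes, at depths $0,\dots,H-1$, all reachable from the root $s_0$. Each node has finitely many actions, and at least two. A *query* is a node–action pair $e=(v,a)$. Write $E_h$ for the queries at depth $h$ and $E=\bigcup_hE_h$.

Query $e$ returns a fresh reward–successor pair. The reward lies in $[-1,1]$ and has mean $\theta_e$. The successor has law $P_e$ on the next layer together with a terminal symbol $\bot$. The graph specifies $P$ but not the rewards. The targets are

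$$Q^*(e)=\theta_e+P_eV^*,\qquad V^*(v)=\max_aQ^*(v,a),\qquad V^*(\bot)=0 .$$

The graph is a *tree* if each non-root node is a possible successor of exactly one query. The *unrolled tree* of $\mathcal G$ has one node for each action-labeled path from the root.

A planner runs at most $n$ simulations, each starting at the root. It may be randomized and adaptive. Let $T_e$ count its selections of $e$. The *planning cost* is

$$\Gamma(\mathcal G)=\limsup_{n\to\infty}\;n\Big(\inf_{\text{planners}}\ \sup_{\text{reward laws}}\mathbb E\,|\widehat V_n-V^*(s_0)|\Big)^2. \tag{1}$$

Thus a small error $\varepsilon$ takes about $\Gamma/\varepsilon^2$ simulations, with no assumption on action gaps. The infimum includes planners that know $P$. All our lower bounds also hold for the lower limit.

**Occupancies.** An occupancy $\mu$ lists the probability $\mu(e)$ that one simulation selects $e$. The occupancies of history-dependent randomized policies form a compact convex set $\mathcal M$, and each is realized by a Markov policy. Let $\mu_{\rm unif}$ be the occupancy of uniformly random play, and put

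$$Z=\max_e1/\mu_{\rm unif}(e),\qquad \Lambda=2+\log Z .$$

Then $|E_h|\le Z$. If positive transition probabilities are at least $|E|^{-O(1)}$, then $\Lambda=O(H\log|E|)$.

We write $X\lesssim Y$ for $X\le C_H\Lambda^{CH}Y$, where $C$ is universal and $C_H$ depends only on $H$. We write $X\asymp Y$ when both directions hold.

**Definition 1 (Spread exploration).** A planner with budget $n$ is *$\beta$-spread* if there is a deterministic $\nu\in\mathcal M$ such that

$$\mathbb P\big(T_e\le\beta n\,\nu(e)\text{ for all }e\big)\ge0.9\qquad\text{whenever }\max_e|\theta_e|\le n^{-1/3}.$$

Let $\Gamma_\beta$ be (1) with the infimum restricted to such planners.

The allocation $\nu$ may depend on the graph and the budget. The condition applies only when all actions are nearly tied, so a spread planner may still exploit clear gaps.

## 3 ACCESS RESISTANCE AND COUPLED SUCCESSORS

Anonymous (2027) interprets $1/T_e$ as the outgoing one-layer resistance of a query. Under occupancy $\mu$, it is about $1/(n\mu(e))$. Define the *access resistance* of $A\subseteq E$ by

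$$\mathcal R(A)=\min_{\mu\in\mathcal M}\max_{e\in A}\frac1{\mu(e)},\qquad\mathcal R(\varnothing)=0. \tag{2}$$

This is the number of simulations needed per expected sample of every query in $A$. For a set $S$ of nodes, $\mathcal R(S)$ refers to all queries at those nodes.

**Widths.** For $\alpha\ge1$, put

$$\Phi_\alpha=\max_h\ \max_{\varnothing\ne A\subseteq E_h}\frac{|A|^\alpha}{\mathcal R(A)}. \tag{3}$$

Within one layer $\mathcal R(A)\ge|A|$, so $\Phi_2\le\max_h|E_h|$. If some policy selects each of $M$ queries in a layer with probability $1/M$, then $\Phi_2\ge M$ and $\Phi_{4/3}\ge M^{1/3}$.

**Coupled resistance.** Sampled backups at a set of nodes need a random successor for each of their queries. Only the marginal laws of these successors are prescribed. We choose their joint law so that they are cheap to revisit together.

**Definition 2 (Coupled resistance).** Let $S$ be a set of nodes in one layer. A *coupling at $S$* is a joint law $\kappa$ of $\omega=(\omega_e)$, indexed by the queries at $S$, with $\omega_e\sim P_e$. Let $S(\omega)=\{\omega_e\}\setminus\{\bot\}$. Set $\rho(\varnothing)=0$ and, from the last layer upward,

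$$\rho(S)=\underbrace{\sqrt{\mathcal R(S)}}_{\text{local queries}}+\underbrace{\min_\kappa\ \mathbb E_{\omega\sim\kappa}\,\rho(S(\omega))}_{\text{coupled successors}}. \tag{4}$$

Write $\rho=\rho(\{s_0\})$. The *coupled resistance* of the graph is $\rho^2$.

**Proposition 1 (Resistance bounds).** *The function $\mathcal R$ is monotone and subadditive, and $1\le\mathcal R(A)\le Z$ for nonempty $A$. Every graph satisfies $\rho^2\lesssim\Phi_2$.*

The proof is in Appendix A.

## 4 ALGORITHM

*Coupled Multilevel Graph Search* (CMGS) knows $H$ and $n$. It observes the identities and actions of the nodes it visits.

**Pilot.** Run $\lfloor n/2\rfloor$ uniformly random simulations. Let $\widehat P$ be the empirical transition law and $\widetilde V$ the optimal values of the empirical model. Compute $\widehat{\mathcal R},\widehat\rho,\widehat Z$ from $\widehat P$, and set $L=\lceil3\log_2\widehat Z\rceil$. From now on, record a response $(R,w)$ at $(v,a)$ as the *residual* $R+\widetilde V(w)-\widetilde V(v)$.

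**Selection and simulation.** The procedure $\mathrm{Est}(S,b)$ returns a residual value for each node of $S$. Every call uses fresh simulations.

1. Run $b$ simulations with a Markov policy attaining $\widehat{\mathcal R}(S)$. For each query $e$ at $S$, let $\widehat d_e$ be its average residual, or zero if it was not selected.
2. Let $\kappa$ attain (4) for $\widehat P$, and put $\bar\rho=\mathbb E_\kappa\widehat\rho(S(\omega))$. If $\bar\rho=0$, set all corrections below to zero. Otherwise define $\kappa'(\omega)=\kappa(\omega)\widehat\rho(S(\omega))/\bar\rho$.
3. For $\ell=0,\dots,L$ and $j=1,\dots,2^\ell$, independently draw $\omega\sim\kappa'$. Compute $Y=\mathrm{Est}(S(\omega),b2^{-\ell})$. If $\ell<L$, also compute $Y'=\mathrm{Est}(S(\omega),b2^{-\ell-1})$; otherwise put $Y'=0$. With $Y(\bot)=Y'(\bot)=0$, form the corrections
$$X_{\ell,j}(e)=\frac{\bar\rho}{\widehat\rho(S(\omega))}\big(Y(\omega_e)-Y'(\omega_e)\big).$$

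A recursive call reaches $S(\omega)$ by the cheapest routes from the root. These routes need not pass through $S$.

**Backup and recommendation.** The call returns, at each $v\in S$, the maximum over its queries of

$$\widehat\Psi(e)=\widehat d_e+\sum_{\ell=0}^L2^{-\ell}\sum_{j=1}^{2^\ell}X_{\ell,j}(e). \tag{5}$$

By induction on depth, a call uses at most $(2L+3)^Hb$ simulations. Run $\mathrm{Est}(\{s_0\},b)$, where $b$ is the largest multiple of $2^{LH}$ for which this bound is at most $n/2$.

Set $\widehat Q(s_0,a)=\widetilde V(s_0)+\widehat\Psi(s_0,a)$, clipped to $[-H,H]$. Return the largest estimate and an action attaining it. If $b=0$, or the pilot leaves a discovered action untried, set all estimates to zero.

## 5 COMPLEXITY GUARANTEES

We first bound the error of CMGS, then determine the cost of trees and of spread exploration, and finally bound the gain from sharing.

### 5.1 CONVERGENCE OF CMGS

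**Theorem 1 (Coupled search).** *On every search graph, CMGS satisfies*

$$\limsup_{n\to\infty}\ n\Big(\sup_{\text{reward laws}}\mathbb E\max_a|\widehat Q(s_0,a)-Q^*(s_0,a)|\Big)^2\lesssim\rho^2 .$$

*In particular, $\Gamma\lesssim\rho^2\lesssim\Phi_2$.*

The proof is in Appendix B. When $P$ is known, a version holds at every budget (Remark 1).

### 5.2 TREES AND SPREAD EXPLORATION

**Theorem 2 (Every tree).** *On every tree, $\Gamma\asymp\Phi_2$.*

**Theorem 3 (Spread exploration on every graph).** *On every search graph, $\Gamma_\beta\gtrsim\Phi_2/\beta$ for all $\beta\ge1$, and $\Gamma_2\asymp\Phi_2$.*

Spreading visits is therefore optimal on every tree. After merging, a spread planner gains only the reduction in width from the unrolled tree to the graph. The proofs are in Appendices B, C and D.

### 5.3 THE GAIN BEYOND COMPRESSION

**Theorem 4 (Cube-root law).**

*(a) Every search graph satisfies*

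$$\Gamma\gtrsim\Phi_{4/3}\ge\Phi_2/|E|^{2/3}. \tag{6}$$

*(b) Let $H\ge3$, $k\ge2$ and $M=k^{H-1}$. There is a graph $\mathcal G$ of horizon $H$, with $|E|\le3M$, in which each node has fewer than $H$ copies in the unrolled tree $\mathcal T$. Both have $\Lambda=O_H(\log M)$, and*

$$\Gamma(\mathcal T)\asymp\Gamma_2(\mathcal G)\asymp M,\qquad M^{1/3}\lesssim\Gamma(\mathcal G)\lesssim\rho^2\lesssim M^{\frac13+\frac2{3(H-1)}}. \tag{7}$$

Part (b) shows that neither exponent in (6) can be improved in a bound valid at all horizons. Part (a) is proved in Appendix C and part (b) in Section 6.

The coupled resistance is also the exact cost for a class with arbitrary patterns of sharing.

**Theorem 5 (Two-step graphs).** *If $H=2$ and every depth-one node has two actions, then $\Gamma\asymp\rho^2$.*

### 5.4 ROOT RECOMMENDATION

**Corollary 1 (Simple regret).** *The bound of Theorem 1 also holds for the expected simple regret $\mathbb E[V^*(s_0)-Q^*(s_0,a^{\rm rec})]$. The lower bounds of Theorems 2, 4 and 5 on $\Gamma$ hold for simple regret after one terminating action is added at the root.*

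The first claim holds because the regret is at most twice the largest action-value error. The second is proved in Appendix C.1.

## 6 TWO SEPARATING GRAPHS

**Rows and columns.** The root has $2m$ actions, one for each row and column of an $m\times m$ array. Each leads to a uniform cell of its line. Each cell has two terminating actions. Uniform play shows that $\Phi_2$ has order $m^2$, both in this graph and in its unrolled tree.

Draw $I,J$ uniformly from $\{1,\dots,m\}$. Couple the root successors by sending row $i$ to $(i,J)$ and column $j$ to $(I,j)$. Playing row $I$ or column $J$ with equal probability, and then a uniform action, selects each query at these cells with probability at least $1/(4m)$. Hence $\sqrt{2m}\le\rho\le\sqrt{2m}+\sqrt{4m}$. Theorems 2, 3 and 5 give

$$\Gamma(\mathcal G)\asymp m,\qquad\Gamma_2(\mathcal G)\asymp\Gamma(\mathcal T)\asymp m^2 .$$

**Proposition 2 (ER exploration is spread).** *On this graph, GS-Power-UCT-ER, with any fixed finite power and coefficients $C_1>0$, $C_2,C_3\ge0$, is $12$-spread for all large $n$. Every estimator based on its trajectories therefore has cost $\gtrsim m^2$.*

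Appendix E recalls that algorithm and gives the proof. The proposition is consistent with the guarantee of Anonymous (2027), whose constant depends on the action gaps.

**A tree with rare shortcuts: proof of Theorem 4(b).** Put $d=H-1$ and $q=(k/M)^{1/3}$.

Start with a complete deterministic $k$-ary tree, called the *trunk*. Its level $j$, for $0\le j<d$, has $k^j$ nodes at depth $j+1$. The $M$ queries at the last level terminate.

Add a *spine* $z_0=s_0,z_1,\dots,z_{d-1}$, with two actions at each node. *Continue* moves along the spine and terminates at its end. *Jump* at $z_0$ reaches the top of the trunk with probability $q$. *Jump* at $z_j$, for $j\ge1$, reaches each level-$j$ node with probability $k/M$. An unsuccessful jump terminates.

There are at most $2M+2d\le3M$ queries. A level-$j$ node has $j+1\le d$ incoming paths, and $Z\le2^HM^2$ in both $\mathcal G$ and $\mathcal T$. The last jump, followed by a uniform action, is uniform over $M$ queries. Thus $\Phi_2\asymp M$ in both, and $\Phi_{4/3}\ge M^{1/3}$. Theorems 1–3 and 4(a) give all of (7) except its last inequality.

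To bound $\rho$, note two ways to reach trunk queries. A whole level has access resistance at most $M$, by its own jump. Any $t$ trunk queries have access resistance at most $t/q$, by the first jump.

Use independent couplings in (4), and let $S_h$ be the resulting node set at depth $h$. It consists of at most one spine node and the depth-$h$ nodes at or below the landing points of successful jumps. Jump $j\ge1$ succeeds with probability $k^{j+1-d}$, and then contributes at most $k^{d-j}$ queries to any layer. Since $\sqrt{\mathcal R}$ is subadditive,

$$\mathbb E\sqrt{\mathcal R(S_h)}\le\sqrt2+q\sqrt M+\sum_{j=1}^{d-1}k^{j+1-d}\sqrt{k^{d-j}/q}\le\sqrt2+d\,k^{1/3}M^{1/6}.$$

Here each summand is at most $\sqrt{k/q}=q\sqrt M=k^{1/3}M^{1/6}$. Summing over $h$ gives $\rho^2\le C_Hk^{2/3}M^{1/3}$, and $k=M^{1/(H-1)}$. ∎

## 7 RELATED WORK AND SCOPE

**Graph search and shared statistics.** Leurent & Maillard (2020) show that merging can reduce the near-optimal branching factor in deterministic planning. Tran et al. (2026) show that, on fixed trajectories, it multiplies average visit counts by the compression ratio. Anonymous (2027) compares upper bounds on cumulative bonuses, also on fixed trajectories. Pelissier (2026) studies a different benefit, the cancellation of shared frontier values when certifying a decision. Our comparison is between the best possible planners, and it gives a polynomial gain at a bounded compression ratio.

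**Sampled successors and multilevel estimation.** With a simulator that accepts arbitrary states, planning need not depend on the number of states (Kearns et al., 2002; Grill et al., 2016). Reusing random successors across actions appears in Rust (1997), Ng & Jordan (2000), and Lev-Yehudi & Indelman (2026).

The telescoping sum (5) is multilevel Monte Carlo (Giles, 2008). It has been applied to Bellman equations by Beck et al. (2025), Pla et al. (2026), and Belomestny (2026); the last also controls action maxima through high moments. Subtracting a reference value follows Sidford et al. (2018). In our protocol, every visit to a successor must be reached from the root. The new ingredient is to optimize the coupling for that cost.

**Coverage and minimax bounds.** Quantity (2) is a case of the coverage complexity of Al-Marjani et al. (2023). Lemma 1 uses an occupancy of maximal Rényi entropy, an exploration objective studied by Zhang et al. (2021). Standard episodic lower bounds construct one hard family of transition laws (Domingues et al., 2021). Theorems 2, 3, 4(a) and 5 apply to each given transition law in their classes.

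**Moment matching.** Priors with matching moments are a standard tool for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). Lemma 3 is a variant of the Chebyshev construction of Wu & Yang (2019). We use it to extract cheap hitting sets from an arbitrary adaptive planner, and we compose it through alternating decision and chance layers.

## 8 CONCLUSION

Shared successors reduce the number of quantities to estimate, and they provide additional routes for revisiting a chosen state. Spread exploration uses these routes only to improve coverage, and its cost is the width of the graph. A planner that uses them to concentrate on coupled random successors can reduce a cost of $M$ to nearly $M^{1/3}$. No graph permits a larger exponent of improvement.

# APPENDIX

Appendix A proves the structural bounds and Appendix B the upper bounds. Appendices C and D prove the lower bounds for graphs and trees. Appendix E treats ER exploration, and Appendix F states the limitations.

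## A STRUCTURAL RESISTANCE BOUNDS

**Lemma 1 (A balanced occupancy).** *There is a positive $\nu\in\mathcal M$ such that*

$$\max_{\mu\in\mathcal M}\sum_e\frac{\mu(e)}{\sqrt{\nu(e)}}\le H^{3/2}\Lambda\sqrt{\Phi_2}.$$

*Proof.* Let $\nu_h$ maximize $\sum_{e\in E_h}\sqrt{\mu(e)}$ over $\mathcal M$. It is positive on $E_h$, since otherwise a small admixture of $\mu_{\rm unif}$ would increase the objective. First-order optimality gives, for all $\mu\in\mathcal M$,

$$\sum_{e\in E_h}\mu(e)/\sqrt{\nu_h(e)}\le\sum_{e\in E_h}\sqrt{\nu_h(e)}.$$

Let $y_j$ be the $j$th largest coordinate of $\nu_h$ on $E_h$. The corresponding top $j$ queries have access resistance at most $1/y_j$, so $j^2y_j\le\Phi_2$. The right side is therefore at most $\sqrt{\Phi_2}\sum_{j\le Z}1/j\le\Lambda\sqrt{\Phi_2}$. Take $\nu=H^{-1}\sum_h\nu_h$. ∎

*Proof of Proposition 1.* Monotonicity and the range of $\mathcal R$ are immediate. Mixing optimal occupancies for $A$ and $A'$ in proportions $\mathcal R(A):\mathcal R(A')$ proves subadditivity.

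Let $U$ be the optimal value function for the rewards $\nu(e)^{-1/2}$, with $\nu$ from Lemma 1. Put $U(S)=\max_{v\in S}U(v)$. Then $U(s_0)\lesssim\sqrt{\Phi_2}$. For nonempty $S$, we have $1\le\sqrt{\mathcal R(S)}\le U(S)$ and $P_eU\le U(S)$ for every query $e$ at $S$.

We show that $\rho(S)\le a_hU(S)$ at depth $h$, starting from $a_{H-1}=1$. Order the successors by decreasing $U$. Draw one uniform $t\in(0,1)$, and let $\omega_e$ be the $t$-quantile of $P_e$ in this order. Markov's inequality gives $U(\omega_e)\le U(S)/t$ for all $e$ simultaneously. Also, $\rho(\cdot)\le H\sqrt Z$. Hence

$$\mathbb E\rho(S(\omega))\le\int_0^1\min\{a_{h+1}U(S)/t,\ H\sqrt Z\}\,dt\le a_{h+1}U(S)\big(1+\log(H\sqrt Z)\big).$$

We may thus take $a_h\le C_H\Lambda a_{h+1}$, which proves $\rho\lesssim\sqrt{\Phi_2}$. ∎

## B PART I: UPPER-BOUND PROOFS

### B.1 MOMENTS OF SAMPLE AVERAGES

For independent centered variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives

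$$\Big\|\sum_iX_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}. \tag{8}$$

**Lemma 2 (Averages at a query).** *Run a Markov policy with occupancy $\mu$ for $b$ simulations. Average a function bounded by $c$ over the responses of $e$, returning zero if there are none. For $p\ge2$, the error has $L^p$ norm at most $Cc\sqrt{p/(b\mu(e))}$.*

*Proof.* Given their number, which is binomial, the responses are i.i.d. Apply (8) when that number is at least $b\mu(e)/2$. The opposite event has probability at most $\exp(-b\mu(e)/8)$, so it contributes at most $2c\exp(-b\mu(e)/(8p))$. Now use $\exp(-y)\le y^{-1/2}$. ∎

*Upper bound in Theorem 3.* Run the policy of Lemma 1 for all $n$ simulations. It is $2$-spread for large $n$. Solve the model with the true $P$ and the empirical rewards. The error is at most

$$\max_\mu\sum_e\mu(e)|\widehat\theta_e-\theta_e|\le H^{3/2}\Lambda\sqrt{\Phi_2}\ \max_e\sqrt{\nu(e)}\,|\widehat\theta_e-\theta_e|.$$

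By Lemma 2 with $p=\Lambda$, the last maximum has expectation at most $C|E|^{1/\Lambda}\sqrt{\Lambda/n}\le C_H\sqrt{\Lambda/n}$. ∎

### B.2 PROOF OF THEOREM 1

*Step 1: The pilot.* Among transition laws with the same supports, $Z$ and $\mathcal R$ are continuous. So is $\rho$, because the value of a finite transport problem is continuous in its costs and marginals. Hence $P$ has a neighborhood in which:

- $\widehat\rho\le2\rho$ and $Z/2\le\widehat Z\le2Z$;
- the occupancies of every Markov policy under $P$ and $\widehat P$ agree within a factor two.

Let $\mathcal A$ be the event that $\widehat P$ has the correct supports and lies in this neighborhood. Its complement has exponentially small probability, independently of the rewards. By clipping, it contributes $o(n^{-1/2})$ to the error.

On $\mathcal A$, put $\Delta=\|V^*-\widetilde V\|_\infty$ and $\eta=\max_e\|\widehat P_e-P_e\|_1$. If $\widetilde\theta$ denotes the pilot's mean rewards, backward induction gives

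$$\Delta\le\sum_e|\widetilde\theta_e+\widehat P_eV^*-Q^*(e)|.$$

Lemma 2 then gives, uniformly over rewards,

$$\|\Delta\mathbf 1_{\mathcal A}\|_2\le C_HZ^{3/2}/\sqrt n,\qquad\|\eta\mathbf 1_{\mathcal A}\|_2=O_{\mathcal G}(n^{-1/2}). \tag{9}$$

The mean residual at $e=(v,a)$ is $d_e=\theta_e+P_e\widetilde V-\widetilde V(v)$. The model $(P,d)$ has optimal node values $V^*-\widetilde V$ and action values $Q^*(e)-\widetilde V(v)$. Let $\Psi$ denote the optimal node and action values of $(\widehat P,d)$. Backward induction gives

$$|\widetilde V(v)+\Psi(e)-Q^*(e)|\le H\eta\Delta,\qquad\max_v|\Psi(v)|\le(1+2H)\Delta. \tag{10}$$

By (9) and Cauchy–Schwarz, the first bound contributes $O_{\mathcal G}(1/n)$ to the expected error.

Put $\xi=1+\sqrt n\,2^{-L/2}\max_v|\Psi(v)|$. Since $2^L\ge\widehat Z^3$, (9) and (10) give $\mathbb E[\xi\mathbf 1_{\mathcal A}]\le C_H$.

*Step 2: Depth induction.* Condition on a pilot in $\mathcal A$. We claim that each call $\mathrm{Est}(S,b)$ at depth $h$ satisfies, for all $v\in S$,

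$$\Big\|\max_a|\widehat\Psi(v,a)-\Psi(v,a)|\Big\|_\Lambda\le A_h\,\xi\,\widehat\rho(S)/\sqrt b, \tag{11}$$

where $A_H=1$ and $A_h=C_H\Lambda^{3/2}A_{h+1}$. The same bound then holds for the returned node value.

Residuals are bounded by $3H$, and the local policy has true occupancy at least $1/(2\widehat{\mathcal R}(S))$ at each query of $S$. Lemma 2 gives

$$\|\widehat d_e-d_e\|_\Lambda\le C_H\sqrt{\Lambda\widehat{\mathcal R}(S)/b}.$$

If $\bar\rho=0$, this is the only error. Otherwise, condition on the draw $\omega$ in a correction. For $\ell<L$, both $Y(\omega_e)$ and $Y'(\omega_e)$ estimate $\Psi(\omega_e)$. The factor $\widehat\rho(S(\omega))$ in their inductive bounds cancels against the importance weight. Hence

$$\|X_{\ell,j}(e)\|_\Lambda\le3A_{h+1}\,\xi\,\bar\rho\,2^{\ell/2}/\sqrt b .$$

This also holds for $\ell=L$, because $|\Psi(\omega_e)|\le\xi2^{L/2}/\sqrt b$ and $\widehat\rho(S(\omega))\ge1$. By (8), each level average in (5) differs from its mean by at most $C\sqrt\Lambda A_{h+1}\xi\bar\rho/\sqrt b$ in $L^\Lambda$.

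The importance weight changes $\kappa'$ back to $\kappa$; outcomes with $S(\omega)=\varnothing$ contribute zero. The level means therefore telescope to

$$\mathbb E_{\omega\sim\kappa}\big[\mathrm{Est}(S(\omega),b)(\omega_e)\big].$$

Since $\omega_e\sim\widehat P_e$, this is within $A_{h+1}\xi\bar\rho/\sqrt b$ of $\widehat P_e\Psi$.

Add these errors, using $L\le C\Lambda$ and $\widehat\rho(S)=\widehat{\mathcal R}(S)^{1/2}+\bar\rho$. A maximum over at most $Z$ actions increases the norm by at most $Z^{1/\Lambda}\le3$. This proves (11).

*Step 3: The root.* For large $n$, the root call has $b\ge n/(4(2L+3)^H)$. Average (11) over the pilot and combine it with (10). ∎

**Remark 1 (Known transitions).** If $P$ is known, omit the pilot and take $\widetilde V=0$. Use budgets that are powers of two, with $L=\log_2b$ in each call. Step 2 applies with $\xi=H$. It gives expected error at most $C_H(\Lambda+\log n)^{CH}\rho/\sqrt n$ for every $n$. The bound is trivial at budgets too small for one call.

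## C PART II: LOWER-BOUND PROOFS ON GRAPHS

### C.1 TESTS AND MATCHING MOMENTS

Call $(n,\varepsilon)$ *feasible* if, for each $t\in[0,1/2]$, some planner with budget $n$ distinguishes $V^*(s_0)\le t$ from $V^*(s_0)\ge t+\varepsilon$ with error probability at most $0.05$, for all reward laws.

By Markov's inequality, an estimator with expected error at most $\varepsilon/40$ gives such tests. So does a recommender with expected simple regret at most $\varepsilon/40$ on the graph with an added terminating root action. Give that action the deterministic reward $t+\varepsilon/2$, and answer "low" exactly when it is recommended. A wrong answer has regret at least $\varepsilon/2$.

Call $g>0$ *achievable* if $(n,\sqrt{g/n})$ is feasible for infinitely many $n$. It suffices to bound every achievable $g$ from below. Doing so also proves the lower bounds in Corollary 1.

From now on, rewards are signs, independent of successors. Unspecified mean rewards are zero. Set

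$$\delta=10^{-3}(5|E|)^{-2H}.$$

Let $D$ be the least positive integer with $\sqrt{2/(D+1)!}\le\delta$, and put $B=1+64D^2$. Then $B\le C_H\Lambda^2$.

**Lemma 3 (One-sided moment matching).** *There are random variables $X^0\in[0,B]$ and $X^+\in[1,B]$ with $\mathbb P(X^0=0)\ge0.98$, for which the following laws under $X=X^0$ and $X=X^+$ are within total variation $\delta$:*

*(i) the law of $k\le(xB)^{-2}$ signs that, given $X$, are independent with mean $x(1-X)$, where $0<xB\le1$;*

*(ii) the law of a Poisson variable with mean $X/(2B)$.*

*Proof.* Let $t_0,\dots,t_D$ be the extremal points of the degree-$D$ Chebyshev polynomial, rescaled to $[1,B]$. Lagrange interpolation gives $f(0)=\sum_ic_if(t_i)$ for every polynomial of degree at most $D$. The $c_i$ sum to one and alternate in sign. Applying the identity to the Chebyshev polynomial gives

$$\sum_i|c_i|=\cosh\Big(D\operatorname{arcosh}\big(1+\tfrac2{B-1}\big)\Big)\le\cosh\tfrac14 .$$

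Let $X^+$ have masses proportional to $\max(c_i,0)$ at the $t_i$. Let $X^0$ have masses proportional to $1$ at zero and $\max(-c_i,0)$ at the $t_i$. Both normalizers equal $(1+\sum_i|c_i|)/2<1.02$. So $\mathbb P(X^0=0)\ge0.98$, and the first $D$ moments agree.

For (i), expand the two densities in the Walsh basis of the uniform cube. Their squared $L^2$ distance is at most

$$\sum_{j>D}\binom kj\,4(xB)^{2j}\le\frac8{(D+1)!}.$$

Total variation is at most half the $L^2$ distance.

For (ii), put $y=X/(2B)\le1/2$. The probability of the value $i$ is $\sum_{j\ge i}(-1)^{j-i}\binom ji\mathbb Ey^j/j!$. Terms with $j\le D$ agree, so the $\ell^1$ distance is at most $\sum_{j>D}1/j!\le2/(D+1)!$. ∎

### C.2 A SUCCESSFUL PLANNER PRODUCES HITTING SETS

Fix a layer and mark one action at each of its nodes as *safe*. Let $F$ contain the other queries of that layer. For $A\subseteq F$, put $\mathrm{reach}(A)=\max_{\mu\in\mathcal M}\sum_{e\in A}\mu(e)$.

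**Lemma 4 (Hitting sets).** *Let $g$ be achievable, $G=16B^2g$, and $0<p\le1$.*

*(i) Take a large feasible $n$ and any test for the threshold $t=0$. There is a prior with all means $O(n^{-1/2})$ under which, for each $A\subseteq F$ with $\mathrm{reach}(A)\ge p$,*

$$\mathbb P\big(T_e>4p^2n/G\text{ for some }e\in A\big)\ge0.85 .$$

*(ii) There is a random set $\mathsf S_p\subseteq F$ with $\mathcal R(\mathsf S_p)\le G/p^2$ that meets each such $A$ with probability at least $1/2$.*

*Proof.* Put $\varepsilon=\sqrt{g/n}$, $x=2\varepsilon/p$, and $\tau=(xB)^{-2}=4p^2n/G$.

Under the *null prior*, set $\theta_e=x(1-X_e^+)$ independently for $e\in F$. No mean is positive, and safe actions are available, so $V^*(s_0)=0$. This prior does not depend on $A$.

The *alternative* uses $X^0$ in place of $X^+$ on $A$. Take a policy that selects a query of $A$ with probability at least $p$. By Markov's inequality, with probability at least $0.96$, at least half of this mass falls on queries with $\theta_e=x$. Substituting the safe action for each negative-mean action then gives value at least $xp/2=\varepsilon$. The probabilities of answering "high" under the two priors thus differ by at least $0.96\cdot0.95-0.05>0.86$.

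By Lemma 3(i), we can couple the first $\lfloor\tau\rfloor$ rewards of all queries in $A$ to agree, except with probability $|E|\delta\le0.001$. Use the same randomness for everything else. The runs then agree unless some $e\in A$ is selected more than $\tau$ times. This proves (i).

For (ii), run the test under the null prior. Let $\mu_i\in\mathcal M$ be the conditional occupancy of simulation $i$ given the past, and let $\bar\mu=n^{-1}\sum_i\mu_i\in\mathcal M$. Iterated conditioning gives $\mathbb E\exp(T_e-2n\bar\mu(e))\le1$. So, with probability at least $0.9$,

$$T_e\le2n\bar\mu(e)+\log(10|E|)\quad\text{for all }e.$$

On this event let $\mathsf S_p=\{e\in F:T_e>\tau\}$, and otherwise let it be empty. For large $n$, each of its elements has $\bar\mu(e)\ge\tau/(4n)=p^2/G$. It meets $A$ with probability at least $0.75$. ∎

### C.3 THE CUBE-ROOT BOUND AND SPREAD PLANNERS

**Lemma 5 (An extremal set).** *Let $1\le\alpha\le2$. For some layer and choice of safe actions, there is $F_0\subseteq F$ such that, with $M=|F_0|$ and $u=1/\mathcal R(F_0)$,*

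$$M^\alpha u\ge\Phi_\alpha/4,\qquad\mathcal R(F_1)\ge\frac1{4u}\quad\text{for all }F_1\subseteq F_0\text{ with }|F_1|\ge M/2 .$$

*Moreover, $Mu\le1$, and each $A\subseteq F_0$ has $\mathrm{reach}(A)\ge|A|u$.*

*Proof.* Take a set attaining (3), and choose safe actions outside it wherever possible. Since each node has at least two actions, at least half of the set lies in $F$. Let $F_0$ maximize $|A|^\alpha/\mathcal R(A)$ over nonempty $A\subseteq F$. Both displayed claims follow from maximality and $2^{-\alpha}\ge1/4$. For the last two claims, use an occupancy attaining $\mathcal R(F_0)$. ∎

*Proof of Theorem 4(a).* Let $g$ be achievable. Apply Lemma 5 with $\alpha=4/3$, and put $p=Mu/2$ and $r=p^2/G$. We use Lemma 4 at both scales.

First, many queries must be individually reachable. Let $F_1=\{e\in F_0:\mathrm{reach}(\{e\})\ge r\}$. Since $\mathcal R(\mathsf S_p)\le1/r$, the set $\mathsf S_p$ never meets $F_0\setminus F_1$. That set therefore has reach below $p$, and hence fewer than $M/2$ elements. So $|F_1|>M/2$, and in particular $r\le1$.

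Second, every individually reachable query must be checked. Each $e\in F_1$ lies in $\mathsf S_r$ with probability at least $1/2$. Average the occupancies attaining $\mathcal R(\mathsf S_r)$ over the law of $\mathsf S_r$. The result gives each $e\in F_1$ mass at least $r^2/(2G)$. Thus

$$\frac1{4u}\le\mathcal R(F_1)\le\frac{2G}{r^2}=\frac{32\,G^3}{(Mu)^4}.$$

Hence $G^3\ge(M^{4/3}u)^3/128$, and $g\gtrsim\Phi_{4/3}$. The second inequality in (6) follows from (3). ∎

*Lower bound in Theorem 3.* Suppose $g$ is achieved by $\beta$-spread tests. Apply Lemma 5 with $\alpha=2$, and put $p=Mu/2$. For a large feasible $n$, let $\nu$ be the test's allocation and put $A=\{e\in F_0:\beta\nu(e)\le4p^2/G\}$.

The prior in Lemma 4(i) has all means at most $n^{-1/3}$ in absolute value. So, with probability at least $0.9$, no query of $A$ is selected more than $4p^2n/G$ times. Lemma 4(i) forces $\mathrm{reach}(A)<p$, and hence $|A|<M/2$. Using $\nu$ on the remaining queries gives

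$$\frac1{4u}\le\mathcal R(F_0\setminus A)\le\frac{\beta G}{(Mu)^2}.$$

Therefore $\beta G\ge M^2u/4\ge\Phi_2/16$. ∎

### C.4 PROOF OF THEOREM 5

Theorem 1 gives the upper bound. Let $g$ be achievable, and let $K$ be the number of root actions. At depth zero, $\mathcal R(A)=|A|$ and every query has reach one. Lemma 4(ii) with $p=1$ gives $(K-1)/2\le G$, so $K\le4G$.

At depth one, identify each node with its non-safe query. Covering both actions at most doubles access resistance. Put $J=\lceil\log_2Z\rceil$. For $1\le j\le J$, let $S_j$ be the union of $2J$ independent copies of $\mathsf S_{2^{-j}}$, viewed as a node set. Then $\mathcal R(S_j)\le4JG\,4^j$. Moreover, $S_j$ misses any given set of reach at least $2^{-j}$ with probability at most $Z^{-2}$.

Let $S$ equal $S_j$ with probability $2^{-j}$, and the whole layer with the remaining probability $2^{-J}$. For every root query $e$ and node set $A$,

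$$P_e(A)\le\mathbb P(S\cap A\ne\varnothing)+Z^{-2}. \tag{12}$$

This is immediate if $P_e(A)\le2^{-J}$. Otherwise $2^{-j}<P_e(A)\le2^{1-j}$ for some $1\le j\le J$. The choices $S_j,\dots,S_J$ and the whole layer have total probability $2^{1-j}$, which gives (12).

We use the finite form of the theorem of Strassen (1965), a consequence of max-flow min-cut. For a relation $\sim$ between finite sets, the least value of $\mathbb P(X\not\sim Y)$ over couplings of two given laws is

$$\max_A\big[\mathbb P(X\in A)-\mathbb P(x\sim Y\text{ for some }x\in A)\big].$$

By (12), each $\omega_e\sim P_e$ can be coupled with $S$ so that $\mathbb P(\omega_e\notin S\cup\{\bot\})\le Z^{-2}$. Draw the $\omega_e$ conditionally independently given $S$. This is a coupling at the root, and $S(\omega)\subseteq S$ except with probability $KZ^{-2}\le1/Z$. Consequently,

$$\rho\le\sqrt K+\sum_{j=1}^J2^{-j}\sqrt{4JG\,4^j}+(2^{-J}+Z^{-1})\sqrt Z\le\sqrt K+2J^{3/2}\sqrt G+2 .$$

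Since $2\le K\le4G$, we obtain $\rho^2\lesssim g$. ∎

## D PART III: THE LOWER BOUND ON TREES

### D.1 SETUP

Fix a layer $h^*$ attaining $\Phi_2$. For a node $v$ of depth at most $h^*$, let $W(v)$ be the maximum of $(\sum_{e\in E_{h^*}}\sqrt{\mu(e)})^2$ over policies started at $v$. Define $W(e)$ likewise for queries of depth below $h^*$. Then $W(s_0)\ge\Phi_2$.

At depth $h^*$, $W(v)$ is the number of actions. At smaller depths, disjointness of subtrees and Cauchy–Schwarz give

$$W(v)=\sum_{e\text{ at }v}W(e),\qquad\sqrt{W(e)}=\sum_w\sqrt{P_e(w)W(w)}. \tag{13}$$

Two priors on the mean rewards of a subtree are *$(\tau,\zeta)$-close* if every planner that enters it at most $\tau$ times has transcript laws within total variation $\zeta$.

The priors below are defined for every sufficiently small amplitude $x>0$. Their means are $O(x)$, so every transcript consistent with $P$ has positive probability. The boxes and weights do not depend on $x$.

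**Definition 3 (Pair).** A *pair of weight $\lambda$ and tolerance $\zeta$* at $v$ consists of priors $\Pi_0,\Pi_1$ on its subtree such that:

- (P1) Under both, $V^*(v)\ge0$ surely, and $V^*(v)\le1.1x$ except with probability $\zeta$.
- (P2) $\Pi_0(V^*(v)\le0.1x)\ge0.97$ and $\Pi_1(V^*(v)\ge0.9x)\ge0.97$.
- (P3) The priors are $(\lambda/x^2,\zeta)$-close.

**Definition 4 (Family).** A *family of weight $\lambda$ and tolerance $\zeta$* at $v$ consists of queries $f$ in its subtree, called *boxes*, with positive weights $\lambda_f$ summing to $\lambda$. Each box has priors $\Pi_0^f,\Pi_1^f$ on the means at and below it. With $r_f$ the largest probability of selecting $f$ from $v$, we require:

- (F1) Every policy started at $v$ has $\sum_f\mu(f)/r_f\le1$. Some action at $v$ has no box at or below it.
- (F2) $\Pi_0^f(r_fQ^*(f)>0.1x)\le\zeta$, $\ \Pi_1^f(r_fQ^*(f)>1.1x)\le\zeta$, and $\Pi_1^f(r_fQ^*(f)\ge0.9x)\ge0.98$.
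- (F3) The priors of $f$ are $(\lambda_fr_f/x^2,\zeta)$-close.

By (F1), a policy that maximizes the probability of one box visits no other. In particular, boxes have disjoint subtrees.

### D.2 DECISION NODES

**Lemma 6 (From a family to a pair).** *Suppose $\delta\le\zeta$ and $5|E|\zeta\le10^{-3}$. A family of weight $\lambda$ and tolerance $\zeta$ yields a pair of weight $\lambda/(40B)$ and tolerance $5|E|\zeta$.*

*Proof.* Draw $X=X^0$ for $\Pi_0$ and $X=X^+$ for $\Pi_1$. Given $X$, assign the boxes independent Poisson counts with means $10X\lambda_f/\lambda$. Call a box *active* if its count is positive. Independently use $\Pi_1^f$ in active boxes and $\Pi_0^f$ in the others.

*Values.* Means outside the boxes are zero, so (F1) gives $V^*(v)=\max\{0,\max_fr_fQ^*(f)\}$. Under $\Pi_0$, no box is active with probability at least $0.98$. Under $\Pi_1$, some box is active with probability at least $1-\exp(-10)$. Now (F2) and a union bound give (P1) and (P2).

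*Closeness.* Consider a planner with at most $\tau=\lambda/(40Bx^2)$ entries at $v$. Say that it *opens* $f$ at the first entry that takes the count of $f$ above $\lambda_fr_f/x^2$.

Modify each active box as follows. Before it is opened, it answers with the predictive law of $\Pi_0^f$ given its own transcript. Afterward, it uses the predictive law of $\Pi_1^f$ given that transcript. By (F3), modifying one box changes the law up to its opening by at most $\zeta$. The later conditional laws are unchanged. Modifying all boxes thus changes the transcript law by at most $|E|\zeta$ under either prior.

In the modified system, the activity of a box is needed only when it is opened. We may generate it then, by reading the next interval of length $\lambda_f/\lambda$ of one Poisson process of rate $10X$. Independent increments give the correct joint law, even though the order of opening is adaptive.

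By (F1), each entry at $v$ adds at most one in conditional expectation to $\sum_fT_f/r_f$. The increments are bounded independently of $x$. By Azuma's inequality, for small $x$ this sum is at most $2\tau$ except with probability $\delta$. In that case,

$$\sum_{f\text{ opened}}\frac{\lambda_f}\lambda\le\frac{2\tau x^2}\lambda=\frac1{20B}.$$

Stop the planner if it would read beyond $1/(20B)$. The stopped transcript is a fixed randomized function of the number of points in $[0,1/(20B)]$, which is Poisson with mean $X/(2B)$. Lemma 3(ii) applies. The total variation between the original transcripts is at most $2|E|\zeta+3\delta\le5|E|\zeta$. ∎

### D.3 CHANCE NODES AND DEPTH INDUCTION

**Lemma 7.** *Each node $v$ at depth $h\le h^*$ with $W(v)>0$ has a family of weight at least $c_hW(v)$ and tolerance $(5|E|)^{2(h^*-h)}\delta$, where $c_{h^*}=1/(2B^2)$ and $c_h=c_{h+1}/(C_H\Lambda^2)$.*

*Proof.* At depth $h^*$, make every action but one a box. Give each box mean $x(1-X^+)$ under $\Pi_0^f$ and $x(1-X^0)$ under $\Pi_1^f$. By Lemma 3(i), this is a family with $r_f=1$ and $\lambda_f=B^{-2}$.

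Now let $h<h^*$. Leave an action of smallest $W(e)$ without boxes. By (13), the other actions carry at least half of $W(v)$. For each of them with $W(e)>0$, we construct boxes at or below $e$ satisfying (F2), (F3), and the inequality of (F1) for policies that start with $e$. Their union satisfies (F1), since a policy at $v$ is a mixture over first actions.

Put

$$a_w=\sqrt{P_e(w)W(w)/W(e)},\qquad\Lambda_1=250\log(2/\delta).$$

The $a_w$ sum to one by (13).

*Case 1: Some $a_w\ge1/\Lambda_1$.* Use the family of $w$ at amplitude $x/P_e(w)$. Each $r_f$ is multiplied by $P_e(w)$, so (F2) and the inequality in (F1) are preserved. Condition (F3) holds with weights $P_e(w)\lambda_f$. Their sum is at least

$$c_{h+1}P_e(w)W(w)\ge c_{h+1}W(e)/\Lambda_1^2 .$$

*Case 2: Every $a_w<1/\Lambda_1$.* We make $e$ itself a box, with $r_e=1$. Put $c=c_{h+1}/(40B)$. By Lemma 6, each child with $a_w>0$ has a pair of weight $cW(w)$. Let $\zeta$ be the common tolerance of these pairs. Use them independently, at amplitudes $x_w=2xa_w/P_e(w)$.

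Let $Y=\sum_wP_e(w)\min\{V^*(w),1.1x_w\}$. By (P1) and (P2), switching child $w$ from $\Pi_0$ to $\Pi_1$ raises the mean of its truncated value by at least $x_w/2$. Switching all children thus raises $\mathbb EY$ by at least $x$.

For $\Pi_0^e$, use $\Pi_0$ at every child. For $\Pi_1^e$, switch the children independently, with a common probability chosen to raise $\mathbb EY$ by exactly $x$. Under both priors, set $\theta_e=-\mathbb E_{\Pi_0^e}Y$.

The summands of $Y$ are independent, and their squared ranges sum to at most $\sum_w(2.2xa_w)^2\le5x^2/\Lambda_1$. By Hoeffding's inequality, $|Y-\mathbb EY|\le0.1x$ except with probability $\delta$. Truncation changes nothing except with probability $|E|\zeta$. This proves (F2) with tolerance $5|E|\zeta\le10^{-3}$.

For (F3), take $\lambda_e=cW(e)/8$. The two priors used at $w$ are close for

$$\frac{cW(w)}{x_w^2}=2P_e(w)\frac{\lambda_e}{x^2}$$

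entries, since mixing preserves closeness. For small $x$, the first $\lambda_e/x^2$ selections of $e$ exceed none of these allowances, except with probability $\delta$. Stop the planner before an allowance is exceeded, and change one child's prior at a time. The total variation is at most $|E|\zeta+2\delta\le5|E|\zeta$.

Each case loses a factor at most $C\max\{\Lambda_1^2,B\}\le C_H\Lambda^2$ in weight and at most $(5|E|)^2$ in tolerance. The choice of $\delta$ keeps every application of Lemma 6 within its hypotheses. ∎

*Proof of Theorem 2.* Lemmas 6 and 7 give a pair at the root with weight $\lambda\gtrsim\Phi_2$ and tolerance at most $10^{-3}$. For large $n$, take $x=\sqrt{\lambda/n}$.

A test with $t=0.1x$ and $\varepsilon=0.8x$ would answer "high" with probability at least $0.92$ under $\Pi_1$ and at most $0.08$ under $\Pi_0$. This contradicts (P3). Hence every achievable $g$ exceeds $0.64\lambda$. Theorem 1 gives the matching upper bound. ∎

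## E ER EXPLORATION ON THE ARRAY

*Proof of Proposition 2.* Map rewards to $[0,1]$ by $R\mapsto(1+R)/2$, and use discount one and zero terminal values.

After initialization, at time $t$, GS-Power-UCT-ER selects the root action maximizing $\widehat Q_a+C_1t^{1/4}/\sqrt{T_a}$ plus a bonus in $[0,C_+/T_a]$, where $C_+=C_2+C_3m$. The estimate $\widehat Q_a$ averages past rewards plus the cell values held at those visits. A cell's value is the count-weighted power mean of its empirical action means.

Suppose all $|\theta_e|\le n^{-1/3}$. With probability tending to one, for every query and every $j\le n$, its first $j$ rewards average to within $n^{-1/3}+(\log n)/\sqrt j$ of $1/2$. A cell with $j$ visits then has value within a constant multiple of this bound of $1/2$. The $i$th transition from a root action to a given cell sees at least $i$ pooled visits. Summing over these transitions gives

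$$|\widehat Q_a-1|\le C'\big(n^{-1/3}+(\log n)/\sqrt{T_a}\big),$$

where $C'$ depends only on $m$ and the power.

Suppose $T_a\ge2n/m$ at time $t$, so that $t\ge2n/m$. Some root action $a'$ has $T_{a'}\le n/(2m)$. Put $y=C_1t^{1/4}\sqrt{m/(2n)}$, which has order $n^{-1/4}$. The index of $a$ is at most $1+(1+o(1))y$, while that of $a'$ is at least $1+(2-o(1))y$. So $a$ is not selected.

All root counts are therefore at most $2n/m+1$. By the law of large numbers, with probability tending to one, each cell receives at most $3n/m^2$ visits from each of its two parents. Definition 1 holds with $\nu=\mu_{\rm unif}$ and $\beta=12$. Theorem 3 gives the cost bound. ∎

## F EXTENSIONS, LIMITATIONS, AND OPEN PROBLEMS

**Interpretation of the guarantees.** The results are minimax over rewards and concern simulations started at the root. They do not describe gap-dependent performance, or the small-budget behavior of ER bonuses. With unknown transitions, the pilot must first discover the whole graph, so Theorem 1 concerns the leading term as the target error decreases.

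**Horizon and computation.** The hidden logarithmic powers grow with $H$. We count simulations only. Solving (4) exactly may take exponential time, although Section 6 gives explicit couplings for both separations.

**Remaining questions.** We prove $\Gamma\asymp\rho^2$ for trees and for the graphs of Theorem 5. For other graphs we prove only $\Phi_{4/3}\lesssim\Gamma\lesssim\rho^2$. The exponent $1/3$ is approached as the horizon increases, and we have not determined the best exponent at each fixed horizon.
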